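# Generalized Recorrupted-to-Recorrupted at Test Time: What Monte Carlo Averaging Recovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Recorrupted-to-Recorrupted (GR2R) trains a denoiser on inputs that retain a fraction $1-\alpha$ of the signal-to-noise ratio, and compensates at test time by averaging over fresh recorruptions. Its theory covers the training loss but not this averaged estimator. We study the fraction $R$ of the excess risk that survives averaging, with risks integrated over noise levels. For Gaussian, Poisson and Gamma noise, we prove the sharp bound $R\ge 1-\alpha/\delta$, where $\delta=-\log(1-\alpha)$. Our main result determines $R$ under Gaussian noise, up to absolute constants, for every image distribution of finite variance in every dimension:
$$\frac27\,\mathbb E\frac{\delta\Lambda}{1+\delta\Lambda}\le R\le 3\,\mathbb E\frac{\delta\Lambda}{1+\delta\Lambda}.$$
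Here $\Lambda$ is an eigenvalue of the Jacobian of the optimal denoiser, drawn in proportion to its share of the excess risk. The law localizes to windows of noise levels and has a Poisson counterpart. It follows that averaging makes the cost of recorruption second order for log-concave images, whereas it recovers almost nothing for very sparse ones.

## 1 Introduction

Clean reference images are unavailable in much of scientific and medical imaging, so denoisers are often trained on noisy data alone. Recorruption methods split a measurement $y$ into an input $y_1$ and a target $y_2$ that are independent given the image $x$. Pang et al. [2] did this for Gaussian noise, and Monroy, Bacca and Tachella [1] extended it to Poisson, Gamma and other exponential families.

The resulting loss is equivalent to supervised learning on a harder problem. Its minimizer is $\mathbb E\{x|y_1\}$, whereas the desired estimator is $\mathbb E\{x|y\}$. Both papers therefore average the network over several recorruptions at test time. The reported performance is striking: in the Gaussian experiments of [1], the network sees twice the true noise variance, yet finishes within 0.15 dB of supervised training.

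This work asks how much of the cost of recorruption averaging can remove, and which property of the images decides it. Jensen's inequality shows that averaging never hurts. A formal expansion in $\alpha$ suggests that it removes the first-order cost, but gives no control that is uniform in the image distribution or the number of pixels.

We show that the answer is governed by the Jacobian spectrum of the denoiser. Averaging repairs the loss carried by eigenvalues well below $1/\alpha$, and leaves a fixed fraction of the loss carried by eigenvalues above $1/\alpha$. We also identify the best possible case for three noise models, and give bounds at a single noise level. All results concern the population minimizer of the loss, as does the theory in [1].

## 2 Related Work

**Recorruption and thinning.** GR2R writes $y=(1-\alpha)y_1+\alpha y_2$. Its squared and likelihood losses are both minimized by $\hat f(y_1)=\mathbb E\{x|y_1\}$, and its test-time estimator is
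$$\hat x_J=\frac1J\sum_{j=1}^J\hat f\big(y_1^{(j)}\big),\qquad y_1^{(j)}\overset{\text{iid}}{\sim}p(y_1|y,\alpha).\tag{1}$$
The same splits appear in data thinning [3] and in the coupled bootstrap [4], which compares the risk of a fixed estimator at the original and elevated noise levels. Later work learns the recorruption [5]; see also the survey [6]. We know of no earlier dimension-free estimate of the excess risk of (1) beyond Jensen's inequality.

**Posterior covariance.** For Gaussian noise, the Jacobian of the posterior mean is proportional to the posterior covariance [7], whose square gives the slope of the minimum mean squared error (MMSE) [8, 9]. We use the martingale form of this fact, familiar from stochastic localization [10], and a comparison with linear estimation, as in [11].

**Noise sensitivity.** Conditioning a partial sum on a longer sum is diagonalized by classical orthogonal polynomials in the models considered here [12, 13]. Related expansions underlie maximal correlation inequalities [14] and the theory of disorder chaos [15]. They describe averaging through the polynomial degree of the denoiser in the noise. Our main step is a two-sided comparison between this degree and the Jacobian eigenvalues.

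## 3 The Risk of Test-Time Averaging

### 3.1 Setting

Let $x\in\mathbb R^n$ have total variance $V=\mathbb E\|x-\mathbb Ex\|^2\in(0,\infty)$. For Poisson and Gamma noise, its entries are positive. Given $x$, let $(z_u)_{u\ge0}$ be the process with independent coordinates and independent increments specified in Table 1. The GR2R pair has the same joint law with $x$ as
$$y=z_t/t,\qquad y_1=z_s/s,\qquad s=(1-\alpha)t.$$
Throughout, $\alpha\in(0,1)$ and $\delta=\log(t/s)=\alpha+O(\alpha^2)$.

| Model | Law of $z_{u,j}$ given $x$ | $t$ | $(\alpha,J)$ in [1] | Floor for $J=\infty$ | Floor for that $J$ |
|---|---|---|---|---|---|
| Gaussian | $\mathcal N(ux_j,u)$ | $1/\sigma^2$ | $(0.5,5)$ | 0.278 | 0.42 |
| Poisson | $\mathcal P(ux_j)$ | $1/\gamma$ | $(0.15,5)$ | 0.077 | 0.26 |
| Gamma | shape $u$, scale $x_j$ | looks $\ell$ | $(0.2,10)$ | 0.103 | 0.19 |

*Table 1. Noise models, and the lower bounds from Theorem 1 on the surviving fraction of the integrated excess risk.*

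Define
$$m_u=\mathbb E\{x|z_u\},\quad C_u=\operatorname{Cov}(x|z_u),\quad M(u)=\mathbb E\operatorname{tr}C_u,\quad a(u)=-uM'(u).$$
The trained network outputs $m_s$, and the supervised benchmark is $m_t$. Let $\Delta_J(s)=\mathbb E\|\hat x_J-x\|^2-M(t)$ be the excess risk of (1). The recorruptions are independent of $x$ given $y$, so
$$\Delta_J=\Delta_\infty+\frac GJ,\qquad \Delta_1=M(s)-M(t),\tag{2}$$
where
$$\Delta_\infty=\mathbb E\big\|m_t-\mathbb E\{m_s|z_t\}\big\|^2,\qquad G=\mathbb E\big\|m_s-\mathbb E\{m_s|z_t\}\big\|^2.$$
Thus $G$ is the gain from unlimited averaging.

For $\beta\ge0$, a *$\beta$-window* is a function $w:(0,\infty)\to(0,1]$ with $w(e^bu)\le e^{\beta|b|}w(u)$ for all $b$ and $u$. For example, $\min(u/u_0,u_0/u)^\beta$ selects noise levels near $u_0$. The surviving fraction is
$$R_w=\frac{\int_0^\infty w(s)\Delta_\infty(s)\,ds/s}{\int_0^\infty w(s)\Delta_1(s)\,ds/s}\in[0,1].$$
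We write $R$ when $w\equiv1$, which weights noise levels uniformly in decibels. With $J$ samples, the fraction is $R_w+(1-R_w)/J$.

### 3.2 A Sharp Floor for Gaussian, Poisson and Gamma Noise

**Theorem 1.** *For each model in Table 1, $G(s)\le\alpha\,a(s)$ wherever $M$ is differentiable. Moreover,*
$$\int_0^\infty\Delta_1(s)\frac{ds}s=\delta V\qquad\text{and}\qquad R\ge1-\frac\alpha\delta\ge\frac\alpha2.$$
*We have $R=1-\alpha/\delta$ if and only if $m_u$ is affine in $z_u$ for almost every $u$.*

All proofs are in Appendix A. The floor is attained by the conjugate priors, which are Gaussian, independent Gamma and independent inverse-Gamma, respectively.

Before averaging, then, the integrated cost of recorruption depends on the images only through their variance. For every image distribution, $J\ge2/\alpha$ samples bring the integrated excess risk within a factor of two of its limit.

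### 3.3 The Jacobian Determines What Survives

Put $D_u=uC_u$. For Gaussian noise, $D_u$ is the Jacobian of the MMSE denoiser with respect to its input $z_u/u$, and
$$\Delta_1=\int_s^t\mathbb E\operatorname{tr}C_u^2\,du.$$
Each eigenvector of the Jacobian thus carries a definite share of the cost of recorruption. Let $\Lambda$ be an eigenvalue drawn according to these shares. That is, for bounded measurable $\phi$,
$$\mathbb E\,\phi(\Lambda)=\frac{\int_0^\infty w(u)\,\mathbb E\operatorname{tr}\big(C_u^2\phi(D_u)\big)\,du}{\int_0^\infty w(u)\,\mathbb E\operatorname{tr}C_u^2\,du}.\tag{3}$$
This law does not depend on $\alpha$. Set
$$\Phi_w=\mathbb E\frac{\delta\Lambda}{1+\delta\Lambda},$$
and write $\Phi$ when $w\equiv1$.

**Theorem 2.** *For Gaussian noise, every $n$, every image distribution with $0<V<\infty$ and every $\alpha\in(0,1)$,*
$$\tfrac27\,\Phi\le R\le3\,\Phi.$$
*More generally, there is an absolute constant $c$ such that, for every $\beta$-window,*
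$$\tfrac27\,\Phi_w-c\beta\delta\le R_w\le3\,\Phi_w+c\beta\delta.$$

Consider any family of image distributions, in arbitrary dimensions, and let $\alpha\to0$. Theorem 2 gives two exact criteria:

- $R\to0$ uniformly over the family if and only if the laws of $\Lambda$ are tight.
- $R=O(\alpha)$ uniformly if and only if $\mathbb E\Lambda$ is bounded over the family. Necessity follows by monotone convergence.

For Poisson noise, we keep definition (3). The finite-difference Jacobian of the denoiser is now $D_u\operatorname{diag}(m_u)^{-1}$. When $x\in[1/\kappa,1]^n$, its eigenvalues are within a factor $\kappa$ of those of $D_u$.

**Theorem 3.** *For Poisson noise and $x\in[1/\kappa,1]^n$,*
$$\frac{\Phi^2}{7\kappa}\le R\le5\kappa^2\,\Phi.$$

The tightness criterion therefore also holds for Poisson noise with a fixed dynamic range.

### 3.4 A Single Noise Level

At one noise level, the curvature of the MMSE curve also enters.

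**Proposition 1.** *In the setting of Theorem 2 or 3, suppose that the Jacobian of the trained denoiser $\hat f$ (the finite-difference Jacobian for Poisson noise) has operator norm at most $L$. Then*
$$\Delta_1-\alpha\,a(s)\le\Delta_\infty\le2\big(\Delta_1-\delta\,a(s)\big)+2L\delta\,\Delta_1.$$
*If the same $L$ works at every noise level, then $R\le L\delta$.*

The two differences measure how far the MMSE curve falls below its tangent at the training noise level. The first uses the noise variance as the horizontal axis, and the second uses its logarithm.

## 4 Examples

Both examples use Gaussian noise.

### 4.1 Log-Concave Images

This class includes proper priors given by convex regularizers, such as total variation restricted to a box.

**Corollary 1.** *For every log-concave image distribution, $1-\alpha/\delta\le R\le\delta$. At each individual noise level,*
$$\Delta_\infty\le28\,\delta\,\Delta_1\le\frac{28\,\alpha\delta}{1-\alpha}\,M(t).$$

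The averaged estimator is therefore within a factor $1+O(\alpha^2)$ of the supervised optimum, uniformly in the dimension and the noise level.

### 4.2 Sparse Images

Isolated bright sources behave differently, even when the pixels are independent.

**Corollary 2.** *Let the pixels be independent $\operatorname{Bernoulli}(\varepsilon)$ variables with $0<\varepsilon\le1/20$. Then, up to absolute constants,*
$$R\asymp\min\{1,\ \delta\log(1/\varepsilon)\}.$$
*For each fixed $\alpha$, $R\to1$ as $\varepsilon\to0$.*

For such images, averaging removes nearly all of the cost only when $\alpha\ll1/\log(1/\varepsilon)$. The limit $R\to1$ comes from the known all-or-nothing transition of the MMSE for sparse signals [16].

## 5 Extension to General Inverse Problems

Suppose that the measurements have mean $Ax$. The minimizer of the measurement-space loss of [1] satisfies $A\hat f(y_1)=\mathbb E\{Ax|y_1\}$, and averaging commutes with $A$. The results of Section 3 therefore hold for the error $\|A(\hat x_J-x)\|^2$, with $Ax$ in place of $x$. They make no claim about the null space of $A$.

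## 6 Conclusions

Test-time averaging is most effective when the optimal denoiser is affine, and even then it leaves a fraction $1-\alpha/\delta$ of the integrated cost of recorruption. For Gaussian noise, the surviving fraction is determined up to absolute constants by the Jacobian spectrum at the scale $1/\alpha$. The same threshold governs Poisson noise, although our two bounds there do not match in order. For Gamma noise we have proved only the sharp floor. The effects of finite data and of a restricted architecture are not covered.

## A Proofs

In all three models, $z_v$ is sufficient for $x$ given the path up to time $v$. Hence $m_u$ is a square-integrable martingale in the filtration of $z$. For $s\le v$, we write
$$Kf=\mathbb E\{f(z_s)|z_v\}=\mathbb E\{f(z_s)|z_v,x\}.$$

### Proof of Theorem 1

We use the following classical facts [12, 13]. Given $x$, the monic orthogonal polynomials $P_k^u$ of $z_{u,j}$ (Hermite, Charlier or Laguerre) are complete. The process $P_k^u(z_{u,j})$ is a martingale, with second moment
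$$k!\,\nu(x_j)^k\prod_{i=0}^{k-1}(u+i\theta).$$
Here $(\nu(x_j),\theta)$ equals $(1,0)$, $(x_j,0)$ and $(x_j^2,1)$ for Gaussian, Poisson and Gamma noise, respectively.

Let $P^u_{\mathbf k}$ denote the products of these polynomials over pixels. Taking inner products with the basis at time $v$, and using the martingale property, gives
$$KP^s_{\mathbf k}=r_{\mathbf k}(v)P^v_{\mathbf k},\qquad r_{\mathbf k}(v)=\prod_j\prod_{i=0}^{k_j-1}\frac{s+i\theta}{v+i\theta}.\tag{4}$$
Thus $K$ multiplies the squared norm of the $\mathbf k$th component by $r_{\mathbf k}(v)$. Expand $m_s$ conditionally on $x$, and let $W_{\mathbf k}$ be the squared norm of that component, averaged over $x$. Then
$$G=\sum_{\mathbf k}W_{\mathbf k}\big(1-r_{\mathbf k}(t)\big).\tag{5}$$

Put $\mu_{\mathbf k}=\sum_j\sum_{i<k_j}(s+i\theta)^{-1}$. For $\mathbf k\ne0$, list the factors of $r_{\mathbf k}(t)$ as $c_p=(s+i_p\theta)/(t+i_p\theta)$, starting with $c_1=s/t$. Telescoping gives
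$$1-r_{\mathbf k}(t)=\sum_p\frac{t-s}{s+i_p\theta}\,c_1\cdots c_p\le\alpha s\,\mu_{\mathbf k},\tag{6}$$
with strict inequality when $|\mathbf k|\ge2$.

By (2), applied with $v$ in place of $t$, we have $\sum W_{\mathbf k}(1-r_{\mathbf k}(v))\le M(s)-M(v)$. Divide by $v-s$ and let $v\downarrow s$. Fatou's lemma gives $\sum W_{\mathbf k}\mu_{\mathbf k}\le-M'(s)$. Together with (5) and (6), this proves $G\le\alpha a(s)$.

The function $M$ is nonincreasing, and $M(\infty)=0$ because $z_u/u\to x$ in $L^2$. As $u\to0$, the laws of $z_u$ under any two images merge in total variation, since their Kullback–Leibler divergence is proportional to $u$. It follows that $\mathbb E\{\phi(x)|z_u\}\to\mathbb E\phi(x)$ in $L^2$ for bounded $\phi$, and by approximation for $\phi(x)=x$. Hence $M(0+)=V$. Tonelli's theorem now gives
$$\int_0^\infty\big(M(s)-M(e^\delta s)\big)\frac{ds}s=\delta V,$$
while $\int G\,ds/s\le\alpha\int(-M')\le\alpha V$. So $R\ge1-\alpha/\delta$. This is at least $\alpha/2$, because $\delta\ge2\alpha/(2-\alpha)$.

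If $R=1-\alpha/\delta$, strictness in (6) forces $W_{\mathbf k}=0$ for $|\mathbf k|\ge2$ and almost every $s$. The conditional laws of $z_s$ are mutually equivalent, so $m_s$ is affine.

Conversely, suppose that $m_s$ is affine for almost every $s$. Let $\Sigma=\operatorname{Cov}(x)$ and $\bar N=\operatorname{diag}(\mathbb E\nu(x_j))$. Then $M$ equals the smooth function
$$\min_Q\Big\{\operatorname{tr}\big((I-Q)\Sigma(I-Q)^\top\big)+s^{-1}\operatorname{tr}(Q\bar NQ^\top)\Big\}$$
almost everywhere, and hence everywhere by monotonicity. Differentiating at the minimizer gives $a(s)=s^{-1}\operatorname{tr}(Q\bar NQ^\top)=\sum_{|\mathbf k|=1}W_{\mathbf k}$. Thus $G=\alpha a(s)$, and equality holds. ∎

### Two Lemmas for Gaussian and Poisson Noise

We work under the hypotheses of Theorem 2 or 3.

- For Gaussian noise, $\nabla f$ is the Jacobian in $z$, and $N=I$.
- For Poisson noise, $\nabla f$ has columns $\nabla_jf=f(z+\mathbf e_j)-f(z)$, and $N=\operatorname{diag}(x)$.

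Put $N_u=\mathbb E\{N|z_u\}$ and $\langle P,Q\rangle=\mathbb E\operatorname{tr}(PNQ^\top)$, with norm $\|\cdot\|_N$. Let $W_k(f)$ be the mean squared norm of the part of $f(z_u)$ of total degree $k$ in the conditional expansion above.

In both models, $\nabla_jP_{\mathbf k}=k_jP_{\mathbf k-\mathbf e_j}$. Together with (4), this gives the standard identities
$$u\|\nabla f\|_N^2=\sum_kkW_k(f),\qquad W_k(Kf)=\Big(\frac sv\Big)^kW_k(f),\qquad\nabla Kf=\frac sv\,K\nabla f,\tag{7}$$
for square-integrable $f$ with $\|\nabla f\|_N<\infty$.

Bayes' formula gives $\nabla m_u=C_uN_u^{-1}$. The predictable quadratic variation of $m_u$ is therefore $\int C_uN_u^{-1}C_u\,du$. For Gaussian noise this follows from Itô's formula. For Poisson noise, $m_u$ has finite variation and jumps by $\nabla_jm_u$ at rate $m_{u,j}$. Consequently,
$$\Gamma_{s,v}:=C_s-\mathbb E\{C_v|z_s\}=\mathbb E\Big\{\int_s^vC_uN_u^{-1}C_u\,du\ \Big|\ z_s\Big\}.\tag{8}$$

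All moments of $C_u$ are locally bounded in $u$. In the Gaussian case, this follows from $\operatorname{tr}C_u\le\mathbb E\{\|x-z_u/u\|^2|z_u\}$. Since $C_u$ is continuous in probability, $M$ is continuously differentiable, with
$$a(u)=u\,\mathbb E\operatorname{tr}(C_uN_u^{-1}C_u)=u\|\nabla m_u\|_N^2=\sum_kkW_k(m_u).$$

Given $z_s$, compare $m_v$ with the best affine estimate of $x$ from $(z_v-z_s)/(v-s)$. That observation has covariance $C_s+N_s/(v-s)$, and its cross-covariance with $x$ is $C_s$. Hence
$$C_s\Big(C_s+\frac{N_s}{v-s}\Big)^{-1}C_s\preceq\Gamma_{s,v}\preceq C_s.\tag{9}$$

For $0\le b\le\delta$, define
$$\psi_s(b)=\sum_kk(1-e^{-kb})W_k(m_s),\qquad d_s(b)=s\,\mathbb E\operatorname{tr}\big(C_sN_s^{-1}\Gamma_{s,e^bs}\big).$$
The first quantity measures polynomial degree, and the second will be compared with the eigenvalues. By (2) and (5),
$$\Delta_1=\int_0^\delta a(e^bs)\,db,\qquad G=\int_0^\delta\big(a(s)-\psi_s(b)\big)\,db.\tag{10}$$

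**Lemma 1.** *For $v=e^bs$,*
$$v\|\nabla(m_v-Km_s)\|_N^2=a(v)-a(s)-\psi_s(b)+2d_s(b).$$

*Proof.* Expand the square. By (7), the two squared terms are $a(v)$ and $a(s)-\psi_s(b)$. For the cross term, use (7), then $\mathbb E\{N|z_s,z_v\}=N_v$, and then (8):
$$v\langle\nabla Km_s,\nabla m_v\rangle=s\langle\nabla m_s,\nabla m_v\rangle=s\,\mathbb E\operatorname{tr}(C_sN_s^{-1}C_v)=a(s)-d_s(b).\tag{11}$$
Combining the three terms gives the identity. ∎

Fix a $\beta$-window with $\eta:=\beta\delta\le1$. All constants in $O(\eta)$ below are absolute. Write
$$[F]=\frac{\int w(s)F(s)\,ds/s}{\int w(s)a(s)\,ds/s}.$$
Then $[a]=1$. For $F\ge0$ and $0\le b\le\delta$, a change of variables gives
$$e^{-\eta}[F]\le[F(e^b\,\cdot)]\le e^\eta[F].\tag{12}$$
Set
$$\psi(b)=[\psi_s(b)],\qquad\bar\psi=\frac1\delta\int_0^\delta\psi(b)\,db,\qquad d(b)=[d_s(b)].$$
We have $0\le\psi\le1$, and $d$ is finite by (11) and Cauchy–Schwarz.

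**Lemma 2.**
$$\frac27\,d(\delta)-O(\eta)\le R_w\le\frac2\delta\int_0^\delta d(b)\,db+O(\eta).$$

*Proof.* By (10) and (12), $[\Delta_1]/\delta\in[e^{-\eta},e^\eta]$ and $[G]/\delta=1-\bar\psi$. So both $R_w$ and $[\Delta_\infty]/\delta$ equal $\bar\psi+O(\eta)$. Integrating Lemma 1 gives
$$\big[v\|\nabla(m_v-Km_s)\|_N^2\big]=2d(b)-\psi(b)+O(\eta).\tag{13}$$
The left side is nonnegative. Averaging over $b$ proves the upper bound.

For the lower bound, take $b=\delta$ and $g=m_t-Km_s$, so that $\sum_kW_k(g)=\Delta_\infty$. We bound the gradient of $g$ by the size of $g$ at low degrees, and by the two denoisers separately at high degrees. Let
$$q_k=k-\frac{1-e^{-k\delta}}\delta=\frac1\delta\int_0^\delta k(1-e^{-kb})\,db\ge0.$$
Then $k\le\delta^{-1}+q_k$ and $[\sum_kq_kW_k(m_s)]=\bar\psi$. Also $W_k(g)\le2W_k(m_t)+2W_k(m_s)$, by (7). Therefore
$$t\|\nabla g\|_N^2=\sum_kkW_k(g)\le\frac{\Delta_\infty}\delta+2\sum_kq_kW_k(m_t)+2\sum_kq_kW_k(m_s).$$
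Integrating, and using (12) and (13), gives $2d(\delta)-\psi(\delta)\le5\bar\psi+O(\eta)$.

Finally, $\psi$ is concave with $\psi(0)=0$, so $\psi(\delta)\le2\bar\psi$. Hence $2d(\delta)\le7\bar\psi+O(\eta)$. ∎

### Proof of Theorem 2

Both $R_w$ and $\Phi_w$ lie in $[0,1]$, so we may assume $\eta\le1$. Let $\chi(\lambda)=\delta\lambda/(1+\delta\lambda)$. Split $C_s=B_s+H_s$ into the positive semidefinite matrices
$$B_s=\frac{\chi(D_s)}{\delta s},\qquad H_s=C_s\chi(D_s).$$

*Lower bound.* We have $t-s\ge\delta s$ and $N_s\preceq I$. So (9) gives
$$\Gamma_{s,t}\succeq H_s.\tag{14}$$
Thus $d(\delta)\ge[s\,\mathbb E\operatorname{tr}(C_sH_s)]=\Phi_w$, and Lemma 2 gives the claim.

*Upper bound.* Let $F_1(r)=\int_0^r2\lambda\chi(\lambda)\,d\lambda$ and $F_2(p)=p^2\chi(p)-F_1(p)$. Since $\chi$ is increasing, both functions are nonnegative, and
$$\chi(p)\,r^2\le F_1(r)+F_2(p)\qquad(p,r\ge0).$$
Let $\lambda_i(\cdot)$ denote eigenvalues in decreasing order. Substitute $u=qs$ and apply this inequality:
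$$\begin{aligned}
&\int_0^\infty w(s)\int_s^{e^bs}\mathbb E\sum_i\lambda_i(B_s)\lambda_i(C_u)^2\,du\,ds\\
&\quad\le\frac1\delta\int_1^{e^b}\Big\{\frac1q\int_0^\infty w(u/q)\,\mathbb E\operatorname{tr}F_1(D_u)\frac{du}{u^2}+\frac1{q^2}\int_0^\infty w(s)\,\mathbb E\operatorname{tr}F_2(D_s)\frac{ds}{s^2}\Big\}\,dq.
\end{aligned}$$
Now $w(u/q)\le e^\eta w(u)$, $q^{-2}\le q^{-1}$ and $F_1(\lambda)+F_2(\lambda)=\lambda^2\chi(\lambda)$. It follows that
$$\Big[s\int_s^{e^bs}\mathbb E\sum_i\lambda_i(B_s)\lambda_i(C_u)^2\,du\Big]\le\frac{e^\eta b}\delta\,\big[s\,\mathbb E\operatorname{tr}(C_sH_s)\big].\tag{15}$$
The derivations of (14) and (15) also apply to Poisson noise.

Write $\Gamma=\Gamma_{s,e^bs}$. By (9), $\operatorname{tr}(H_s\Gamma)\le\operatorname{tr}(H_sC_s)$. By (8) and von Neumann's trace inequality, $[s\,\mathbb E\operatorname{tr}(B_s\Gamma)]$ is at most the left side of (15). Hence
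$$d(b)\le(1+e^\eta b/\delta)\,\Phi_w.$$
Lemma 2 gives $R_w\le(2+e^\eta)\Phi_w+O(\eta)=3\Phi_w+O(\eta)$. For $w\equiv1$, take $\beta=0$. ∎

### Proof of Theorem 3

Here $\eta=0$ and $I\preceq N_u^{-1}\preceq\kappa I$. Hence $U:=[s\,\mathbb E\operatorname{tr}C_s^2]$ lies in $[1/\kappa,1]$, and $[s\,\mathbb E\operatorname{tr}(C_sH_s)]=U\Phi$.

*Lower bound.* By (11) and Lemma 2,
$$\big[s\|\nabla m_s-\nabla m_t\|_N^2\big]=1+(1-\alpha)-2\big(1-d(\delta)\big)\le7R.$$
For each $j$, we have $\mathbb E\{x_j(\nabla_jm_s-\nabla_jm_t)|z_s\}=\Gamma_{s,t}\mathbf e_j$. Since $x_j\le1$, conditional Cauchy–Schwarz and (14) give
$$\|\nabla m_s-\nabla m_t\|_N^2\ge\mathbb E\operatorname{tr}\Gamma_{s,t}^2\ge\mathbb E\operatorname{tr}H_s^2.$$
Therefore $7R\ge U\,\mathbb E\chi(\Lambda)^2\ge\Phi^2/\kappa$.

*Upper bound.* Fix $b\le\delta$ and write $\Gamma=\Gamma_{s,e^bs}$. We have $\Gamma\preceq C_s$ and $\Gamma\preceq\kappa\,\mathbb E\{\int_s^{e^bs}C_u^2\,du|z_s\}$. Splitting $C_s$ as before and using (15),
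$$[s\,\mathbb E\operatorname{tr}\Gamma^2]\le[s\,\mathbb E\operatorname{tr}(C_s\Gamma)]\le(1+\kappa)\Phi.$$
Also $[s\,\mathbb E\operatorname{tr}H_s^2]\le\Phi$. By Cauchy–Schwarz,
$$[s\,\mathbb E\operatorname{tr}(H_sN_s^{-1}\Gamma)]\le\kappa\sqrt{1+\kappa}\,\Phi.$$

The singular value inequality $|\operatorname{tr}(A_1A_2A_3)|\le\sum_i\sigma_i(A_1)\sigma_i(A_2)\sigma_i(A_3)$ gives
$$\big|\operatorname{tr}(B_sN_s^{-1}C_uN_u^{-1}C_u)\big|\le\kappa^2\sum_i\lambda_i(B_s)\lambda_i(C_u)^2.$$
So (8) and (15) yield $[s\,\mathbb E\operatorname{tr}(B_sN_s^{-1}\Gamma)]\le\kappa^2\Phi$. Adding the two parts gives $d(b)\le(1+\sqrt2)\kappa^2\Phi$, and Lemma 2 finishes the proof. ∎

### Proof of Proposition 1

The lower bound restates $G\le\alpha a(s)$. For the upper bound, Lemma 1 gives $\psi_s(b)\le a(e^bs)-a(s)+2d_s(b)$. Inserting this in (10),
$$\Delta_\infty\le2\big(\Delta_1-\delta a(s)\big)+2\int_0^\delta d_s(b)\,db.\tag{16}$$
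The Jacobian of $\hat f$ is $sC_sN_s^{-1}$, and $\Gamma_{s,e^bs}\succeq0$. Hence
$$d_s(b)\le L\big(M(s)-M(e^bs)\big)\le L\Delta_1,$$
which proves the first claim.

Now integrate (16) with $w\equiv1$. Its first term integrates to zero, and $d(b)\le Lb$. Thus $\delta R\le L\delta^2$. ∎

### Proof of Corollary 1

The posterior given $z_u$ is $u$-strongly log-concave on the affine hull of its support. By the Brascamp–Lieb inequality, it satisfies $\operatorname{Var}\phi\le u^{-1}\mathbb E\|\nabla\phi\|^2$. In particular $D_u\preceq I$. Theorem 1 and Proposition 1, with $L=1$, give the bounds on $R$.

For the pointwise bound, let $T$ be the third central moment tensor of the posterior. The covariance satisfies $dC_u=T\,d\tilde z_u-C_u^2\,du$, where $\tilde z$ is the innovation Brownian motion [10]. Hence
$$\frac d{du}\mathbb E\operatorname{tr}C_u^2\le\mathbb E\sum_{i,j,k}T_{ijk}^2.$$

We bound $T$ by a standard argument from stochastic localization [17, 18]. Condition on $z_u$ and write $\xi=x-m_u$ in an eigenbasis of $C_u$, with $\lambda_1\ge\dots\ge\lambda_n$. Put
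$$S_i=\sum_{j,k\ge i}T_{ijk}^2,\qquad\phi_i=\sum_{j,k\ge i}T_{ijk}\xi_j\xi_k.$$
Then $S_i=\operatorname{Cov}(\xi_i,\phi_i)$, and the variance inequality gives $\operatorname{Var}\phi_i\le4\lambda_iS_i/u$. By Cauchy–Schwarz, $S_i\le4\lambda_i^2/u$. By symmetry of $T$,
$$\sum_{i,j,k}T_{ijk}^2\le3\sum_iS_i\le\frac{12}u\operatorname{tr}C_u^2.$$

It follows that $a(e^bs)\le e^{13b}a(s)$, so (10) gives $\Delta_1-\delta a(s)\le13\delta\Delta_1$. Proposition 1 now yields $\Delta_\infty\le28\delta\Delta_1$.

Finally, $D_u\preceq I$ implies $a\le M$. Hence $uM(u)$ is nondecreasing, and $\Delta_1\le\alpha M(t)/(1-\alpha)$. ∎

### Proof of Corollary 2

By independence, we may take $n=1$. Then $V=\varepsilon(1-\varepsilon)$ and $C_u=m_u(1-m_u)\le1/4$. We have $\Lambda=uC_u$ under the probability measure $\mathbb Q=V^{-1}C_u^2\,du\,d\mathbb P$.

*Upper bound.* The entropy of a discrete input equals $\frac12\int_0^\infty M$ [8]. Here that entropy is at most $\varepsilon\log(e/\varepsilon)$. Therefore
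$$\mathbb E\Lambda\le\frac1{4V}\int_0^\infty u\big(-M'(u)\big)\,du=\frac1{4V}\int_0^\infty M(u)\,du\le\frac{\log(e/\varepsilon)}{2(1-\varepsilon)}\le\log\frac1\varepsilon.$$

*Lower bound.* Let $\phi$ vanish on $[0,1/4]$, with $\phi''=\mathbf 1_{[1/4,3/4]}$, so that $\phi(1)=1/4$. Itô's formula for $\phi(m_u)$ gives
$$\mathbb Q\big(m_u\in[\tfrac14,\tfrac34]\big)=\frac{2\varepsilon\,\phi(1)}V\ge\frac12.$$
Given $x=1$, the log-odds of $m_u$ have law
$$\mathcal N\Big(\log\frac\varepsilon{1-\varepsilon}+\frac u2,\ u\Big).\tag{17}$$
Bounding $m_u$ by its odds gives $\mathbb Em_u^2=\varepsilon\,\mathbb E\{m_u|x=1\}\le\varepsilon^2e^u/(1-\varepsilon)$. For $u_0=\frac12\log(1/\varepsilon)$,
$$\mathbb Q(u\le u_0)=\frac{\operatorname{Var}m_{u_0}}V\le\frac{\sqrt\varepsilon}{(1-\varepsilon)^2}\le\frac14.$$
Thus $\Lambda\ge\frac3{32}\log(1/\varepsilon)$ with probability at least $1/4$. The two bounds give $\Phi\asymp\min\{1,\delta\log(1/\varepsilon)\}$, and Theorem 2 transfers this to $R$.

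*The limit.* Fix $\zeta>0$ and put $u_\pm=2e^{\pm\zeta}\log(1/\varepsilon)$. Since $M(u)=\varepsilon\,\mathbb E\{1-m_u|x=1\}$, (17) shows that $M(u_-)/V\to1$ and $M(u_+)/V\to0$. Use $G\le V$ on $[u_-,u_+]$ and $G\le\alpha a$ elsewhere:
$$\delta(1-R)=\frac1V\int_0^\infty G\,\frac{ds}s\le2\zeta+\alpha\,\frac{V-M(u_-)+M(u_+)}V=2\zeta+o(1).$$
Since $\zeta$ is arbitrary, $R\to1$. ∎
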